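# Eliminating Annotations from Defeasible Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Annotated defeasible logic lets each premise of a rule name the proof standard by which it must be established. We ask which of these standards a given theory needs. We treat propositional theories, under Kunen's semantics, as modules to which any fail-free theory may be added, cyclic or not, provided it does not define their outputs. A module can be rewritten without fail-expressions, and with annotations only from a set $S$, if and only if its conclusions respect the ordering of tags by inference strength and satisfy an explicit locality condition. A fixed translation of linear size then does the rewriting. If any set $S$ suffices, there is either a least such set or exactly two minimal ones, and exactly 22 patterns occur. Deciding whether $S$ suffices is coNP-complete. When only facts may be added, every fail-free annotated theory is simulated by one unannotated theory of linear size, in all four defeasible logics at once.

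**Keywords:** defeasible logic, annotated logics, proof standards, relative expressiveness

## 1 Introduction

A statute is drafted before the cases to which it will apply. The parties later supply their own arguments on the issues it mentions, and the statute says how convincing those arguments must be. Annotated defeasible logic (Governatori and Maher 2017) expresses such demands by attaching proof tags to premises. The ambiguity propagating tag $\delta$ represents proof beyond reasonable doubt, and the ambiguity blocking tag $\partial$ represents preponderance of evidence. Their compensation provision, for instance, is

$$r_1:\ \delta\,\neg\mathit{Guilty}\Rightarrow \mathit{Compensation}\qquad r_2:\ \Rightarrow\neg \mathit{Compensation}$$

with $r_1>r_2$.

Now consider a provision on acquittal. The accused is to be acquitted exactly when guilt is not proved beyond reasonable doubt, and the verdict itself must stand under every proof standard. We can write

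$$r_3:\ \Rightarrow \mathit{NotProven}\qquad r_4:\ \delta\,\mathit{Guilty}\Rightarrow\neg \mathit{NotProven}\qquad r_5:\ \partial\,\mathit{NotProven}\Rightarrow \mathit{Acquitted}$$

with $r_4>r_3$. The provision mentions one standard, but its formalization uses two. The second prevents doubt about guilt from becoming doubt about the verdict. The other blocking tag, $\partial^*$, would serve equally well. Could a more ingenious drafter manage with $\delta$ alone, or with no annotations?

This paper determines which proof standards a theory needs. We give two conditions on a theory's conclusions that are necessary and sufficient for it to be expressible with a given set of tags, and a translation of linear size that applies whenever they hold. It follows that the compensation provision needs just $\delta$. The acquittal provision needs $\delta$ and a blocking tag, although it needs neither blocking tag in particular. If the parties may submit only facts, neither provision needs any annotation.

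Section 2 recalls the logic, and Section 3 introduces the two conditions. Section 4 contains the main theorem and its consequences, while Section 5 treats the addition of facts. Related work is discussed in Section 6. Full proofs are in the appendices.

## 2 Annotated Defeasible Logic

An *annotated theory* is a finite propositional theory consisting of facts, strict rules ($\to$), defeasible rules ($\Rightarrow$), defeaters, and an acyclic superiority relation $>$ on rules. The complement of a literal $q$ is ${\sim}q$. The rules for $q$ form the set $R[q]$, and those that are not defeaters form $R_{sd}[q]$.

The *proof tags* are $P=\{\delta^*,\delta,\partial,\partial^*\}$. The first two are *propagating* and the other two are *blocking*. Each $d\in P$ has a *support tag* $\sigma_d$, and $T$ is the set of these eight tags. A ninth tag, $\Delta$, expresses strict provability.

A body element of a defeasible rule or defeater is $\mathtt{free}\ q$ or $d\,q$, with $d\in P$, possibly preceded by $\mathtt{fail}$. We omit $\mathtt{free}$ when writing rules. For $S\subseteq P$, an *$S$-theory* has no fail-expressions and uses only $\mathtt{free}$ and the tags in $S$. The $\emptyset$-theories are the ordinary, unannotated, defeasible theories.

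We use the meta-program of Governatori and Maher under Kunen's (1987) semantics. As its intended reading requires, the bodies of strict rules are treated as free, and $\Delta$ disregards annotations. It is convenient to unfold the meta-program into equations over the values $0<u<1$, meaning refuted, undecided and proved. Here $\wedge$ is minimum, $\vee$ is maximum, and an overline exchanges $0$ and $1$. The value $[C]$ is $1$ if $C$ holds and $0$ otherwise.

For $t\in T$, let $t(\mathtt{free}\ q)=t(q)$ and $t(\mathtt{fail}\ L)=\overline{t(L)}$. Let $t(d\,q)$ be $d(q)$ if $t\in P$, and $\sigma_d(q)$ otherwise. For a rule $r$, the value $t(r)$ is the minimum over its body, and similarly for $\Delta(r)$. Opposing rules are evaluated at a tag $t^\circ$, where

$$\delta^\circ=\sigma_\delta,\qquad \delta^{*\circ}=\sigma_{\delta^*},\qquad \partial^\circ=\partial,\qquad \partial^{*\circ}=\partial^*,\qquad \sigma_d^\circ=d.$$

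The equations are

$$\begin{aligned}
\Delta(q)&=[q\text{ is a fact}]\vee\bigvee\{\Delta(r): r\in R[q]\text{ is strict}\},\\
d(q)&=\Delta(q)\vee\big(\overline{\Delta({\sim}q)}\wedge\kappa_d(q)\big),\\
\sigma_d(q)&=\Delta(q)\vee\kappa_{\sigma_d}(q),
\end{aligned}$$

where $\kappa_t(q)$ abbreviates

$$\bigvee_{r\in R_{sd}[q]}\Big(t(r)\wedge\bigwedge_{a\in R[{\sim}q]}\big(\overline{t^\circ(a)}\vee w_t(r,a)\big)\Big)$$

and

$$w_t(r,a)=\begin{cases}[r>a]&\text{if }t\in\{\delta^*,\partial^*\},\\ \bigvee\{t(r'): r'\in R_{sd}[q],\ r'>a\}&\text{if }t\in\{\delta,\partial\},\\ [a\not>r]&\text{if }t\text{ is a support tag}.\end{cases}$$

The meaning of the theory is the *least solution*, obtained by iterating the equations from the value $u$. We conclude $+t\,q$ when $t(q)=1$, and $-t\,q$ when $t(q)=0$.

The nine values of a literal form its *vector*. For a vector $x$, put $x(+t)=x(t)$ and $x(-t)=\overline{x(t)}$. We identify $x$ with the set of signed tags at which it is $1$. The equations are monotonic with respect to containment of these sets. To *hold* a literal at $x$ is to drop its equations and fix its vector to be $x$.

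Tags are partially ordered by inference strength:

$$\Delta<\delta^*<\delta<\partial<\sigma_\partial<\sigma_\delta<\sigma_{\delta^*},\qquad \delta^*<\partial^*<\sigma_{\partial^*}<\sigma_{\delta^*}.$$

The map $t\mapsto t^\circ$ reverses this order on $T$. We order signed tags by putting $+s\le+t$ and $-t\le-s$ whenever $s\le t$. We write ${\uparrow}X$ for the upward closure of $X$, and $\bar e$ for $e$ with its sign reversed.

A *profile* is a vector $x$ with $x(s)\le x(t)$ whenever $s\le t$. Equivalently, it is a vector that is upward closed.

**Proposition 1.** *In a theory without fail-expressions, in which any held vectors are profiles, the vector of every literal is a profile.*

This is essentially the Inclusion Theorem of Governatori and Maher, which extends that of Billington et al. (2010). They state it for all annotated theories, but the restriction on fail-expressions is necessary.

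**Example 2.** Take the rules $\Rightarrow p$, $\ \Rightarrow\neg p$ and $\mathtt{fail}\ \delta\,p\Rightarrow q$. Then $\delta(p)=0$ and $\sigma_\delta(p)=1$. Hence we conclude both $+\delta\,q$ and $-\sigma_\delta\,q$.

## 3 Modules and Locality

A *module* is an annotated theory $D$ with disjoint sets of *input* and *output* atoms, such that no fact or rule head involves an input. Its other atoms are *hidden*. A literal of either polarity is called input, output or hidden according to its atom. The size $|D|$ includes the lists of inputs and outputs.

An *addition* is a fail-free annotated theory $A$, with its own rule labels, that mentions no hidden atom and has no fact or rule head involving an output. It may contain cycles, and it may use the outputs in defining the inputs. We write $D+A$ for the union.

Modules $D$ and $D'$ with the same inputs and outputs are *equivalent* if, for every addition $A$ to both, $D+A$ and $D'+A$ have the same conclusions about all literals that are not hidden. All nine tags are compared, since an addition can turn any conclusion about an output into a $+\partial$ conclusion (Appendix A). A set $S\subseteq P$ *suffices* for $D$ if $D$ is equivalent to an $S$-theory.

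The tags available to a theory limit what each of its conclusions can depend on. For $c=\pm t$ with $t\in T$, let $\mathrm{Dep}_S(c)$ be the least set that contains $c$, $+\Delta$ and $-\Delta$ and that, whenever it contains $\pm s$ with $s\in T$, also contains:

- $\mp s^\circ$;
- $\pm d$ for each $d\in S$, if $s$ is a proof tag;
- $\pm\sigma_d$ for each $d\in S$, if $s$ is a support tag.

Call a nonempty set $S$ *blocking* or *propagating* if all its members are, and *mixed* otherwise. Divide $T$ into four *levels*, as in the columns of Table 1. Levels do not decrease along $\le$. The set $\mathrm{Dep}_S(+t)$ consists of $+t,-t^\circ,+t^{\circ\circ},+\Delta,-\Delta$ and, for each $d\in S$, the entries of the table. Reversing all signs gives $\mathrm{Dep}_S(-t)$.

| $S$ | level 0: $\delta^*,\delta$ | level 1: $\partial,\partial^*$ | level 2: $\sigma_\partial,\sigma_{\partial^*}$ | level 3: $\sigma_\delta,\sigma_{\delta^*}$ |
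|---|---|---|---|---|
| blocking | $+d,-d,-\sigma_d$ | $+d,-d$ | $+d,-d,+\sigma_d$ | $+d,-d,+\sigma_d$ |
| propagating | $+d,-\sigma_d$ | all | all | $-d,+\sigma_d$ |
| mixed | all | all | all | all |

*Table 1. The contribution of $d\in S$ to $\mathrm{Dep}_S(+t)$, by the level of $t$. "All" means $+d,-d,+\sigma_d,-\sigma_d$.*

We consider two conditions on a module $D$.

**Inclusion.** For every addition $A$, the vector of each output literal in $D+A$ is a profile.

**$S$-locality.** Let $c=\pm t$ with $t\in T$, and let $A$ and $B$ be additions. Suppose that each conclusion of $D+A$ about an input literal, with signed tag in $\mathrm{Dep}_S(c)$, also holds in $D+B$. Then each conclusion $c\,q$ of $D+A$ about an output literal also holds in $D+B$.

For example, $\emptyset$-locality for $+\delta$ says that an output proved beyond reasonable doubt remains so as long as the $+\delta$, $-\sigma_\delta$ and strict conclusions about the inputs are retained.

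## 4 Elimination of Annotations

Our main result is that these two conditions are the only obstacles to removing annotations.

**Theorem 3 (Elimination Theorem).** *Let $D$ be a module and $S\subseteq P$. Then $S$ suffices for $D$ if and only if $D$ satisfies Inclusion and $S$-locality.*

*Furthermore, an $S$-theory $\mathrm{Tr}_S(D)$ of size $O(|D|)$ can be computed from $D$ in polynomial time, and it is equivalent to $D$ whenever $S$ suffices.*

The proof builds sixteen approximations to $D$, one from below and one from above for each tag in $T$. They are combined by small subtheories that detect the tag at which they are being evaluated. Annotations are used only to inspect the inputs, a bounded number of times for each.

Since $\mathrm{Dep}_P(c)$ contains every signed tag, $P$-locality follows from the monotonicity of the equations. Thus the behaviour in Example 2 is all that fail-expressions add to the logic.

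**Corollary 4.** *A module is equivalent to a fail-free module if and only if it satisfies Inclusion.*

The same construction gives the exact expressive power of each set of tags. Operations on tuples are componentwise.

**Theorem 5.** *Let $\Psi$ map $n$-tuples of profiles to vectors with $\Delta$-value $0$. The following are equivalent.*

1. *Some $S$-theory gives a designated atom the vector $\Psi(x)$ whenever $n$ input atoms are held at the profiles $x$.*
2. *Every $\Psi(x)$ is a profile and, for $c=\pm t$ with $t\in T$, if $c\in\Psi(x)$ and $x\cap\mathrm{Dep}_S(c)\subseteq y$ then $c\in\Psi(y)$.*

In particular, fail-free annotated theories define every such map that returns profiles and is monotonic under containment. New annotations of this kind, such as one requiring only a scintilla of evidence, would add no expressive power.

We can now describe the sets that suffice for a module. Call a tag $d$ *essential* if $P\setminus\{d\}$ does not suffice.

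**Theorem 6.** *Let $D$ be a module satisfying Inclusion, and let $E$ be its set of essential tags. Exactly one of the following holds.*

- *(a) The sets that suffice are the supersets of $E$.*
- *(b) $E$ is blocking or propagating, and the sets that suffice are the mixed supersets of $E$.*

*All 16 instances of (a) and all 6 instances of (b) occur.*

In case (b) there are two minimal sets, obtained by adding to $E$ either tag of the opposite kind.

**Example 7.** Take $\mathit{Guilty}$ as the input of the two provisions in the introduction, with outputs $\mathit{Compensation}$ and $\mathit{Acquitted}$ respectively.

In the first, $+\partial\,\mathit{Compensation}$ holds exactly when $+\delta\,\neg\mathit{Guilty}$ does. Since $+\delta\in\mathrm{Dep}_S(+\partial)$ only when $\delta\in S$, this is case (a) with $E=\{\delta\}$.

In the second, $+\delta\,\mathit{Acquitted}$ holds exactly when $-\delta\,\mathit{Guilty}$ does. By Table 1, $-\delta\in\mathrm{Dep}_S(+\delta)$ only when $S$ is mixed and contains $\delta$. This is case (b) with $E=\{\delta\}$.

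Although the translation is easy to compute, it is hard to tell whether it applies.

**Theorem 8.** *For each $S\subseteq P$, deciding whether $S$ suffices for a module is coNP-complete. For $S\ne P$ this remains true for fail-free modules.*

## 5 Addition of Facts

Locality matters because the tags can disagree about an added argument. They cannot disagree about an added fact. Following Maher (2012), but retaining all tags, we say that $D'$ *simulates $D$ under addition of facts* if, for every set $F$ of literals in the language of $D$, the theories $D+F$ and $D'+F$ have the same conclusions in that language. Here facts may be added for any literal.

**Theorem 9.** *An annotated theory $D$ is simulated under addition of facts by an unannotated theory if and only if all vectors in all the theories $D+F$ are profiles. This holds whenever $D$ is fail-free. The simulating theory can be chosen of size $O(|D|)$ and computed in polynomial time.*

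The simulating theory is the same for every top-level tag, so free literals keep their meaning. A variant of the construction gives, for each fail-free $D$ and $d\in P$, one unannotated theory of linear size whose conclusions in each of the four logics are the $d$-conclusions of $D$, under any addition of facts.

## 6 Related Work

The closest work is Maher's (2012; 2013) study of relative expressiveness. He shows that the four logics simulate one another under addition of facts, and that the treatment of ambiguity separates them under addition of rules. Those simulations are polynomial, and each has a fixed source logic and a fixed target logic. Governatori and Maher (2017) observe that they therefore cannot represent free literals. Theorem 9 removes this limitation, at linear size. Theorem 3 deals with richer additions, and identifies the individual theories that can be translated. Our device for isolating strict conclusions is taken from Maher (2012).

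Antoniou et al. (2001) eliminate defeaters and the superiority relation from ambiguity blocking theories. Antoniou, Maher and Billington (2000) eliminate negation-as-failure by a transformation that, as Governatori and Maher note, is unsound under ambiguity propagation. Corollary 4 says exactly when a sound elimination exists in the annotated logic. Our modules follow the input/output approach of Oikarinen and Janhunen (2006).

Two ideas in the proofs come from algebra. Assembling a function from pairwise approximations by lattice operations is in the spirit of Baker and Pixley (1975). The normal form used for Theorem 5 adapts Mukaidono's (1972) description of the functions definable in three-valued logic. Haviar (1993) gives related descriptions for algebras generalizing Kleene and Stone algebras.

The size bound in Theorem 3 contrasts with Boolean circuits, where removing unnecessary negations can have exponential cost (Tardos 1988). The reason is that additions may loop, so our conditions also constrain a module on undecided inputs. Ikenmeyer et al. (2018) exploit the same effect to turn a hazard-free circuit for a monotone function into a monotone circuit. To handle individual defeat in linear rather than quadratic size, we use a theorem of Kulikov et al. (2019).

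## 7 Conclusion

The proof standards that a module needs are determined by two conditions on its conclusions, and the others can be removed with only a constant-factor increase in size. We have not addressed additions that contribute rules for the outputs, equivalence under acyclic additions alone, or semantics of failure other than Kunen's.

## Appendix A. Auxiliary Constructions

We use two standard properties of finite monotonic systems of equations. Naming subexpressions does not change the least solution. Also, the least solution can be found by repeatedly solving one block of equations while holding the others, and each block's final values are its least solution given the final values of the rest.

### Expressions

Each expression below stands for a fresh atom $p$ with the indicated rules, so expressions can be nested. The values follow directly from the equations.

| expression | rules | value at $t\in T$ |
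|---|---|---|
| $0$; $1$; $u$ | none; $\ \Rightarrow p$; $\ p\Rightarrow p$ | $0$; $1$; $u$ |
| $\ell\wedge m$ | $\ell,m\Rightarrow p$ | $t(\ell)\wedge t(m)$ |
| $\ell\vee m$ | $\ell\Rightarrow p$ and $m\Rightarrow p$ | $t(\ell)\vee t(m)$ |
| $\mathsf{not}\,\ell$ | $\Rightarrow p$ and a superior rule $\ell\Rightarrow\neg p$ | $\overline{t^\circ(\ell)}$ |
| $\mathsf{strict}\,\ell$ | $\ell\to p$ and a superior rule $\Rightarrow\neg p$ | $\Delta(\ell)$ |
| $d\,\ell$ | $d\,\ell\Rightarrow p$ | $d(\ell)$ if $t\in P$, else $\sigma_d(\ell)$ |

The $\Delta$-value of $\mathsf{strict}\,\ell$ is $\Delta(\ell)$. The other expressions have $\Delta$-value $0$.

**Lemma 10.** *Every profile is the vector of an atom in some unannotated theory.*

*Proof.* Let $\mathit{amb}$ be an atom with one empty-bodied rule for it and one against it, and no priorities. It is $1$ at support tags and $0$ at proof tags. Let $\mathit{team}$ have empty-bodied rules $r_1,r_2$ for it and $a_1,a_2$ against it, with $r_i>a_i$. It is $0$ at $\delta^*$ and $\partial^*$, and $1$ elsewhere in $T$. Define

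$$\begin{array}{llll}
U_{\delta^*}=1,& U_{\partial^*}=\mathsf{not}\,\mathit{team},& U_\delta=\mathsf{not}\,U_{\partial^*},& U_\partial=U_\delta\wedge\mathsf{not}\,\mathit{amb},\\
U_{\sigma_\partial}=U_\delta\wedge \mathit{amb},& U_{\sigma_{\partial^*}}=U_{\partial^*}\wedge \mathit{amb},& U_{\sigma_\delta}=\mathsf{not}\,\mathsf{not}\,\mathit{amb},& U_{\sigma_{\delta^*}}=U_\delta\wedge U_{\partial^*}.
\end{array}$$

Then $U_t$ has value $[t\le s]$ at each $s\in T$.

Given a profile $x$, use the rule $\bigvee_{t\in T}(U_t\wedge x(t))\Rightarrow p$. If $x(\Delta)=1$, make $p$ a fact. If $x(\Delta)=u$, add $k\to k$ and $k\to p$ for a fresh atom $k$, all of whose values are then $u$. ∎

### Tests

A *test* is an expression $b(\ell)$ that, at each $t\in T$, has the value $x(b[t])$, where $x$ is the vector of $\ell$ and $b[t]$ is a fixed signed tag. We say that $b$ *reads* $b[t]$ at $t$.

A *constant* test $\langle g\rangle$ always reads $g$. A *step* $\langle g,h\rangle_k$ reads $g$ at levels below $k$, and $h$ from level $k$ upward. By the definition of $t^\circ$,

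$$\mathsf{not}\langle g\rangle=\langle\bar g\rangle,\qquad \mathsf{not}\langle g,h\rangle_2=\langle\bar h,\bar g\rangle_1,\qquad \mathsf{not}\,\mathsf{not}\langle g,h\rangle_2=\langle g,h\rangle_3.$$

We define a set $B_S$ of tests that use only tags in $S$. It contains $\ell$, $\mathsf{not}\,\ell$ and $\mathsf{not}\,\mathsf{not}\,\ell$, which read $+t$, $-t^\circ$ and $+t^{\circ\circ}$. It contains $\langle+\Delta\rangle=\mathsf{strict}\,\ell$ and $\langle-\Delta\rangle$. For each $d\in S$ it also contains four further tests.

- If $S$ is blocking, these are $\langle-d\rangle=d\,\mathsf{not}\,\ell$, $\ \langle+d\rangle$, $\ \langle+d,+\sigma_d\rangle_2=d\,\ell$ and $\langle-\sigma_d,-d\rangle_1=\mathsf{not}\,d\,\ell$.
- If $S$ is propagating, they are $\langle+d,+\sigma_d\rangle_k$ and $\langle-\sigma_d,-d\rangle_k$ for $k=1,3$. They arise by applying $\mathsf{not}$ once or twice to $d\,\ell=\langle+d,+\sigma_d\rangle_2$ and to $d\,\mathsf{not}\,\ell=\langle-\sigma_d,-d\rangle_2$.
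- If $S$ is mixed, they are $\langle\pm d\rangle$ and $\langle\pm\sigma_d\rangle$. For a blocking $\beta\in S$ and a propagating $\pi\in S$, we have $\langle-d\rangle=\beta\,\mathsf{not}\,d\,\ell$ and $\langle+\sigma_d\rangle=\beta\,\mathsf{not}\,\pi\,\mathsf{not}\,d\,\ell$.

Each $b\in B_S$ reads signed tags of only one sign, and $b[s]\le b[t]$ whenever $s\le t$.

**Lemma 11.** *Table 1 is correct, and $\mathrm{Dep}_S(+t)=\{b[t]:b\in B_S\}$.*

*Proof.* Since $t^{\circ\circ\circ}=t^\circ$, the first closure rule gives the initial set $\{+t,-t^\circ,+t^{\circ\circ}\}$. This set always contains a signed proof tag.

If $S$ is blocking, that proof tag generates $+d$ and $-d$ for each $d\in S$. Because $d^\circ=\sigma_d^\circ=d$, a signed $\sigma_d$ is generated exactly when the initial set has a support tag of that sign. That sign is negative at level 0 and positive at levels 2 and 3. There is no such tag at level 1.

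If $S$ is propagating, positive proof tags and negative support tags generate just $+d$ and $-\sigma_d$, while the other signed tags generate just $-d$ and $+\sigma_d$. The initial set has only the first sort at level 0, only the second at level 3, and both at levels 1 and 2.

If $S$ is mixed, a blocking member yields both signs of every $d\in S$. A propagating member then yields both signs of every $\sigma_d$.

In each case the listed tests read exactly these signed tags. ∎

The next lemma is what allows one theory to serve all tags at once.

**Lemma 12.** *Let $s\le t$ in $T$, and let $g\in\mathrm{Dep}_S(+s)$ and $h\in\mathrm{Dep}_S(+t)$ satisfy $g\le h$. Then some $b\in B_S$ has $g\le b[s]$ and $b[t]\le h$.*

*Proof.* By Lemma 11, write $g=b_1[s]$ and $h=b_2[t]$. The two tests have the same sign. We can take $b_1$ if $b_1[t]\le h$, and $b_2$ if $g\le b_2[s]$. So assume that $b_1\ne b_2$, and that each reads different signed tags at $s$ and $t$.

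*Neither test is a step.* Then they are $\ell$ and $\mathsf{not}\,\mathsf{not}\,\ell$. If $b_2=\ell$, then $b_1[t]=+t^{\circ\circ}\le+t=h$. If $b_1=\ell$, then $s\le t^{\circ\circ}$. When $t^{\circ\circ}=t$, take $b_1$. Otherwise $t^{\circ\circ}$ is a proof tag, and hence so is $s$. Then $s^{\circ\circ}=s$ and we take $b_2$.

*Some test is a step, and $S$ is blocking.* Note that, for blocking $d$, every proof tag below $\sigma_d$ is at most $d$.

If the sign is positive, then $s$ lies below level 2 and is a proof tag. Either $b_1$ is a step and $g=+d$, or $g=+s$ and $h=+\sigma_d$, for some $d\in S$. In both cases $g\le+d\le h$, so we take $\langle+d\rangle$.

If the sign is negative, then $t$ lies above level 0 and $t^\circ$ is a proof tag. Either $b_2$ is a step and $h=-d$, or $g=-\sigma_d$ and $h=-t^\circ$, for some $d\in S$. In both cases $g\le-d\le h$, so we take $\langle-d\rangle$.

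*Some test is a step, and $S$ is propagating.* Let $(\lambda_d,\mu_d)$ be $(+d,+\sigma_d)$ or $(-\sigma_d,-d)$, according to the sign. Then

$$\lambda_{\delta^*}\le\lambda_\delta\le\mu_\delta\le\mu_{\delta^*}.$$

Everything read by $b_1$ or $b_2$ lies between the ends of this chain. At level 0 they read one of its first two members, and at level 3 one of its last two.

Suppose $b_1$ is a step, so that $g=\lambda_d$ with $d\in S$. If $t$ is below level 3, then $\langle\lambda_d,\mu_d\rangle_3$ reads $g$ at both $s$ and $t$. If $t$ is at level 3, then $b_1[t]\le h$ when $d=\delta$, and $g\le b_2[s]$ when $d=\delta^*$.

Suppose $b_2$ is a step, so that $h=\mu_d$ with $d\in S$. If $s$ is above level 0, then $\langle\lambda_d,\mu_d\rangle_1$ reads $h$ at both $s$ and $t$. If $s$ is at level 0, then $g\le b_2[s]$ when $d=\delta$, and $b_1[t]\le h$ when $d=\delta^*$. ∎

### Networks

A *network* is a system of equations, possibly cyclic, of the forms $v=0$, $v=1$, $v=v_1\wedge v_2$ and $v=v_1\vee v_2$, where the $v_i$ are variables or parameters. Induction on the iteration from $u$ gives two properties.

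- **(N1)** The least solution is monotonic in the parameters, in the order $0<u<1$.
- **(N2)** The set of variables with value $1$ depends only on the set of parameters with value $1$. The same holds for $0$.

We implement a network by the rules for $0,1,\wedge,\vee$ above, with an atom for each variable. At each $t\in T$, the resulting theory computes the least solution for the $t$-values of the parameters.

**Lemma 13.** *The equations of an annotated theory $D$ can be converted, in polynomial time, into a network of size $O(|D|)$ with a variable $v_{q,t}$ whose value is $t(q)$. Any values regarded as given, and their negations, appear as parameters.*

*Proof.* Introduce a variable for each $t(r)$. For a support tag, only rules $a>r$ contribute to the conjunction for $r$. For $\delta$ and $\partial$, the conjunction does not depend on $r$ and can be shared. These equations therefore need $O(|D|)$ binary operations.

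For $\delta^*$ and $\partial^*$ we need, for each $r\in R_{sd}[q]$, the conjunction of $\overline{t^\circ(a)}$ over those $a\in R[{\sim}q]$ with $r\not>a$. We use Theorem 1 of Kulikov et al. (2019): over a commutative semigroup, an $n\times n$ zero-one matrix with $z$ zeros and no zero row can be applied to a vector by a circuit of $O(n+z)$ operations, constructible in polynomial time.

Take the operation $\wedge$ and the matrix whose zeros are the pairs $r>a$. Pad it to a square with rows of ones and at least one column of ones, giving the new columns the input $1$. The cost is linear in the number of rules and priorities for $q$ and ${\sim}q$, so the total is $O(|D|)$.

Finally, give every variable a partner for its negation, defined by De Morgan's laws. Partners are negations of one another at each stage of the iteration, so all overlines can be removed. ∎

## Appendix B. Proofs of Results

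We begin with an observation on team defeat, which holds for any assignment of values to literals.

$(\ast)$ *If $\kappa_\partial(q)\ge\theta>0$, there is $r\in R_{sd}[q]$ with $\partial(r)\ge\theta$ such that $\overline{\partial(a)}\ge\theta$ for all $a\in R[{\sim}q]$ with $a>r$.*

To see this, let $Q=\{r\in R_{sd}[q]:\partial(r)\ge\theta\}$ and $Q'=\{a\in R[{\sim}q]:\overline{\partial(a)}<\theta\}$. Then $Q$ is nonempty, and each member of $Q'$ has a superior in $Q$. By acyclicity, some member of $Q\cup Q'$ has no superior in $Q\cup Q'$. It lies in $Q$ and is the required rule.

**Proof of Proposition 1.** Solve the $\Delta$-equations first, and then iterate the others. We show that, at each stage, $s(q)\le t(q)$ for all $q$ and all $s\le t$ in $T$. This holds initially. If it holds at one stage then, as there are no fail-expressions, $s(r)\le t(r)$ and $\overline{s^\circ(r)}\le\overline{t^\circ(r)}$ for every rule $r$.

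It is enough to show $\kappa_s(q)\le\kappa_t(q)$ when $t$ is immediately above $s$. For $(s,t)=(\partial,\sigma_\partial)$ this is $(\ast)$. For the other pairs, the definition of $w$ and acyclicity give $s(r)\wedge w_s(r,a)\le w_t(r,a)$, so the inequality holds term by term. Finally, $\Delta(q)\le t(q)$ holds in any solution. ∎

Call vectors $x$ and $x'$ *compatible* if

$$x(\Delta)\le x(t)\ \text{ for }t\in T,\qquad x(d)\le x(\Delta)\vee\overline{x'(d^\circ)}\ \text{ for }d\in P,$$

and the same holds with $x$ and $x'$ exchanged.

**Lemma 14.**

*(a) In any annotated theory, complementary literals that are not held have compatible vectors.*

*(b) Let $x$ and $x'$ be compatible, and suppose there are no defeaters or priorities among the rules for $q$ and ${\sim}q$. Suppose that $\Delta(q)=x(\Delta)$ and $\bigvee_{r\in R[q]}t(r)=x(t)$ for all $t\in T$, and similarly for ${\sim}q$ and $x'$. Then $q$ and ${\sim}q$ have vectors $x$ and $x'$.*

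*Proof.* (a) The first inequality is immediate. For the second, we show $\kappa_d(q)\le\overline{\kappa_{d^\circ}({\sim}q)}$. Let $\theta=\kappa_d(q)>0$, and consider the term of $\kappa_{d^\circ}({\sim}q)$ for a rule $a$.

If $d=\partial$, its conjunct for the rule given by $(\ast)$ is at most $\bar\theta$. If $d\ne\partial$, then either $d^\circ(a)\le\bar\theta$, or some $r\in R_{sd}[q]$ has $r>a$ and $d(r)\ge\theta$. In the latter case $w_{d^\circ}(a,r)=0$, so the conjunct for $r$ is $\overline{d(r)}\le\bar\theta$. Thus every term is at most $\bar\theta$. It follows that

$$d(q)\le\Delta(q)\vee\overline{\Delta({\sim}q)\vee\kappa_{d^\circ}({\sim}q)}\le\Delta(q)\vee\overline{d^\circ({\sim}q)}.$$

(b) We have $\sigma_d(q)=x(\Delta)\vee x(\sigma_d)=x(\sigma_d)$. Since $x'(\Delta)\le x'(d^\circ)$, we also have

$$d(q)=x(\Delta)\vee\big(x(d)\wedge\overline{x'(d^\circ)}\big)=x(d)\wedge\big(x(\Delta)\vee\overline{x'(d^\circ)}\big)=x(d).$$

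The argument for ${\sim}q$ is symmetric. ∎

**Lemma 15.** *Solve an $S$-theory twice, with different vectors for its held literals, obtaining vectors $x_q$ and $y_q$. If $x_q\cap\mathrm{Dep}_S(c)\subseteq y_q$ for all held literals $q$, then this holds for all literals.*

*Proof.* Let $e\in\mathrm{Dep}_S(c)$. Write the equation for the value of $q$ at $e$, and push negations inward. By the closure rules, the result is built by $\wedge$ and $\vee$ from constants and values at members of $\mathrm{Dep}_S(c)$. The claim follows by induction on the iteration. ∎

**Proof of Theorem 3.** For each input literal $\ell$, add to $D$ a rule $p_\ell\to\ell$, where $p_\ell$ is a fresh atom. Let $\Phi_q(x)$ be the vector of the output literal $q$ when each $p_\ell$ is held at a profile $x_\ell$. This device makes $\Phi$ defined on all tuples of profiles, whether or not they are compatible. Consider two conditions, in which $x$ and $y$ range over such tuples.

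- **(I)** Every $\Phi_q(x)$ is a profile.
- **(L)** For $c=\pm t$ with $t\in T$, if $c\in\Phi_q(x)$ and $x\cap\mathrm{Dep}_S(c)\subseteq y$, then $c\in\Phi_q(y)$.

If $S$ suffices, then $D$ satisfies Inclusion and $S$-locality, by Proposition 1 and Lemma 15 applied to an equivalent $S$-theory.

These in turn imply (I) and (L). By Lemma 10, each $\Phi(x)$ is produced by an addition, which gives (I). By Lemma 15, the rules $p_\ell\to\ell$ carry the hypothesis of (L) to the input literals, where $S$-locality applies.

It remains to construct $\mathrm{Tr}_S(D)$, and to prove it equivalent to $D$ assuming (I) and (L).

*The construction.* Lemma 13 gives a network $N$ with parameters $z_{\ell,e}$, one for each input literal and signed tag, such that $v_{q,t}=\Phi_q(x)(t)$ when each $z_{\ell,e}=x_\ell(e)$. For each $t\in T$, implement two copies of $N$. In the lower and upper copy, respectively, put

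$$z_{\ell,e}:=\bigvee\{b(\ell):b\in B_S,\ b[t]\le e\},\qquad z_{\ell,e}:=\bigwedge\{b(\ell):b\in B_S,\ b[t]\ge e\}.$$

Empty disjunctions are $0$ and empty conjunctions are $1$. Let $V_q^t$ and $W_q^t$ be the atoms for $v_{q,t}$ in these two copies. Let $U'_t=\bigvee_{s\not\le t}U_s$, which is $0$ at the tags $s\le t$ and $1$ elsewhere. Define

$$V_q=\bigwedge_{t\in T}(V_q^t\vee U'_t),\qquad W_q=\bigvee_{t\in T}(W_q^t\wedge U_t),\qquad Z_q=V_q\vee(u\wedge W_q).$$

Include a copy of the facts and strict rules of $D$, with the non-input atoms renamed, and let $\hat q$ be the copy of $q$. For each output literal $q$, add the rules

$$\mathsf{strict}\,\hat q\to q,\qquad Z_q\Rightarrow q.$$

This is $\mathrm{Tr}_S(D)$. It is an $S$-theory of size $O(|D|)$, and is constructed in polynomial time.

*The approximations.* Hold the input literals of $\mathrm{Tr}_S(D)$ at profiles $x$. Fix an output literal $q$, drop it from the notation, and write $\phi=\Phi_q(x)$. For $s\le t$ in $T$ we claim:

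1. $t(V^t)\le\phi(t)\le t(W^t)$.
2. If $\phi(s)=1$ then $s(V^t)=1$.
3. If $\phi(t)=0$ then $t(W^s)=0$.

For (1), the test $b(\ell)$ has value $x_\ell(b[t])$ at $t$. Since $x_\ell$ is a profile, $z_{\ell,e}$ is at most $x_\ell(e)$ in the lower copy, and at least $x_\ell(e)$ in the upper copy. Now apply (N1).

For (2), evaluate the lower copy for $t$ at the tag $s$. Then $z_{\ell,e}=1$ exactly when $e$ belongs to

$$y_\ell={\uparrow}\{b[t]:b\in B_S,\ b[s]\in x_\ell\}.$$

Since $b[s]\le b[t]$, we have $y\subseteq x$, so $y$ is a tuple of profiles. By (N2), it is enough to show $+t\in\Phi_q(y)$.

Let $x'={\uparrow}(x\cap\mathrm{Dep}_S(+s))$. Then $+s\in\Phi_q(x')$ by (L), and so $+t\in\Phi_q(x')$ by (I). Take any $h\in x'_\ell\cap\mathrm{Dep}_S(+t)$. It lies above some $g\in x_\ell\cap\mathrm{Dep}_S(+s)$. Lemma 12 gives a test with $g\le b[s]$ and $b[t]\le h$. Hence $b[s]\in x_\ell$ and $h\in y_\ell$. Thus $x'\cap\mathrm{Dep}_S(+t)\subseteq y$, and (L) gives $+t\in\Phi_q(y)$.

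For (3), evaluate the upper copy for $s$ at the tag $t$. Then $z_{\ell,\bar e}=0$ exactly when $e$ belongs to

$$y_\ell={\uparrow}\{\overline{b[s]}:b\in B_S,\ \overline{b[t]}\in x_\ell\}.$$

Again $y\subseteq x$, and by (N2) it is enough to show $-s\in\Phi_q(y)$.

Let $x'={\uparrow}(x\cap\mathrm{Dep}_S(-t))$. Then $-t\in\Phi_q(x')$ by (L), and so $-s\in\Phi_q(x')$ by (I). Any $\bar g\in x'_\ell\cap\mathrm{Dep}_S(-s)$ lies above some $\bar h\in x_\ell\cap\mathrm{Dep}_S(-t)$. Lemma 12, applied to $g\le h$, gives a test with $\bar h\le\overline{b[t]}$ and $\overline{b[s]}\le\bar g$. Hence $\bar g\in y_\ell$, and (L) gives $-s\in\Phi_q(y)$.

*Combining the approximations.* At any $s\in T$,

$$s(V)=\bigwedge_{t\ge s}s(V^t),\qquad s(W)=\bigvee_{t\le s}s(W^t).$$

By (1), $s(V)\le\phi(s)\le s(W)$. If $\phi(s)=1$, then $s(V)=1$ by (2). If $\phi(s)=0$, then $s(V)=0$, and $s(W)=0$ by (3). If $\phi(s)=u$, then $s(V)\le u\le s(W)$. In each case $s(Z)=\phi(s)$.

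The strict copy gives $\Delta(q)=\phi(\Delta)$. By Lemma 14(a), the vectors $\Phi_q(x)$ and $\Phi_{{\sim}q}(x)$ are compatible. So, by Lemma 14(b), the outputs of $\mathrm{Tr}_S(D)$ have exactly the vectors $\Phi(x)$.

*Equivalence.* Let $A$ be an addition. For either module, compute the least solution in rounds, starting with all outputs undecided. Each round solves the equations of the inputs and the other atoms of $A$ with the outputs held, and then solves the module with the inputs held.

Suppose that a round begins with the same output profiles for both modules. By Proposition 1 and Lemma 14(a), it assigns to the inputs the same tuple $x$ of profiles, compatible on complementary literals. By Lemma 14(b), the rules $p_\ell\to\ell$ leave such a tuple unchanged, so $D$ returns $\Phi(x)$. So does $\mathrm{Tr}_S(D)$, and these vectors are profiles by (I). By induction, the two computations agree on all literals that are not hidden. ∎

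The proof also shows that $S$ suffices exactly when (I) and (L) hold. We use this form below, together with the following consequence.

$(\dagger)$ *Suppose that, with the other inputs fixed, some output has value $x(g)$ at $t$ whenever an input literal $\ell$ has profile $x$. If $S$ suffices, then $g\in\mathrm{Dep}_S(+t)$.*

Otherwise, hold $p_{{\sim}\ell}$ at the vector that is $0$ everywhere, so that $\ell$ has the profile of $p_\ell$. The profiles ${\uparrow}\{g\}$ and ${\uparrow}\{g\}\setminus\{g\}$ then violate (L).

**Proof of Theorem 5.** Proposition 1 and Lemma 15 show that (1) implies (2). Conversely, (2) makes $\Psi$ monotonic under containment. Consider the network

$$v_t=\bigvee_{x:\,+t\in\Psi(x)}\ \bigwedge_{i,\ e\in x_i}z_{i,e}\ \ \vee\ \Big(u\wedge\bigwedge_{x:\,-t\in\Psi(x)}\ \bigvee_{i,\ e\in x_i}z_{i,\bar e}\Big),$$

where $u$ is supplied by an equation $v=v\wedge v$. Put $z_{i,e}=y_i(e)$ for a tuple of profiles $y$.

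By monotonicity, the first part is $1$ exactly when $+t\in\Psi(y)$. The second part is $0$ exactly when $-t\in\Psi(y)$, and is $u$ otherwise. When $-t\in\Psi(y)$, the first part is also $0$: a nonzero term for $x$ would make $x\cup y$ a tuple of profiles whose image contains both $+t$ and $-t$. Hence $v_t=\Psi(y)(t)$.

The construction of $Z$ in the previous proof used only (I), (L) and such a network. It therefore yields the required atom. ∎

**Proof of Theorem 6.** Say that a set $X$ of signed tags *determines* $c$ if $c\in\Phi_q(x)$ always implies $c\in\Phi_q({\uparrow}(x\cap X))$. Since $\Phi$ is monotonic under containment, (L) says that $\mathrm{Dep}_S(c)$ determines $c$ for every $c$, and any superset of a determining set is determining.

If $X$ and $Y$ determine $c$, then so does $X\cap Y$. Indeed, starting from $x$, alternately intersect with $X$ and with $Y$, closing upward each time. The tuples decrease and $c$ is retained, so we reach $y\subseteq x$ with $y={\uparrow}(y\cap X)={\uparrow}(y\cap Y)$. Every minimal element of each $y_\ell$ lies in $X\cap Y$. Hence $y\subseteq{\uparrow}(x\cap X\cap Y)$, as required.

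Let $M(E)=\{\pm d,\pm\sigma_d:d\in E\}$. The set $P$ and the sets $P\setminus\{d\}$ with $d\notin E$ are mixed and suffice. Intersecting their dependency sets shows that

$$X_c=\mathrm{Dep}_\emptyset(c)\cup M(E)$$

determines $c$. Therefore every mixed superset of $E$ suffices, and $\emptyset$ suffices if $E=\emptyset$. Every set that suffices contains $E$, by the definition of $E$. So (a) holds if $E$ is empty or mixed.

Now let $E$ be blocking or propagating. If no unmixed set suffices, then (b) holds. If an unmixed $S\supseteq E$ suffices, then $S$ and $E$ use the same row of Table 1, and $\mathrm{Dep}_S(c)\cap X_c=\mathrm{Dep}_E(c)$. Hence $E$ suffices and (a) holds.

To realize (a) for a given $E$, take one input atom $\ell$ and, for each $b\in B_E$, an output $o_b$ with the rule $b(\ell)\Rightarrow o_b$. This is an $E$-theory. Suppose $S$ suffices and $d\in E$. Choose $t\ne d$ at level 1. Some test reads $+d$ at $t$, so $+d\in\mathrm{Dep}_S(+t)$ by $(\dagger)$. Hence $d\in S$.

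To realize (b), use instead the constant tests $\langle g\rangle$ for $g\in M(E)$. They can be defined over every mixed superset of $E$. If $S$ suffices, then $(\dagger)$ gives $M(E)\subseteq\mathrm{Dep}_S(+t)$ for all $t$, and $E\subseteq S$ as before. Let $d\in E$. If $S$ were blocking, $\mathrm{Dep}_S(+\partial)$ would omit $+\sigma_d$. If $S$ were propagating, $\mathrm{Dep}_S(+\delta)$ would omit $-d$. So $S$ is mixed. ∎

**Proof of Theorem 8.** A violation of (I) or (L) is witnessed by at most two tuples of profiles, and $\Phi$ can be evaluated in polynomial time. So the problem is in coNP.

For hardness, let $\varphi$ be a formula in conjunctive normal form, whose variables we take as inputs. Form an expression $f$ by replacing each positive literal $p$ with $\mathsf{strict}\,p$, and each $\neg p$ with $\mathsf{not}\,\mathsf{strict}\,p$. Its value is the same at all tags in $T$. That value can be made $1$ if and only if $\varphi$ is satisfiable.

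Take a further input $\ell$. If $S\ne P$, let $m$ be $d\,\ell$ for some $d\notin S$. If $S=P$, let $m$ be an atom with the rule $\mathtt{fail}\ \delta\,\ell\Rightarrow m$. The module has one output $o$, with the rule

$$(f\wedge m)\vee(u\wedge\mathsf{not}\,f)\Rightarrow o.$$

At each $t\in T$, the value of $o$ is $t(m)$ if $f$ is $1$, and $u$ otherwise.

If $\varphi$ is unsatisfiable, the module is therefore equivalent to $o\Rightarrow o$, and every set suffices. If $\varphi$ is satisfiable, supply a satisfying assignment as facts. When $S\ne P$, the output reads $+d$ at a level 1 tag $t\ne d$, so $S$ does not suffice, by $(\dagger)$. When $S=P$, Inclusion fails as in Example 2. ∎

**Proof of Theorem 9.** Proposition 1 gives both the necessity of the condition and the claim about fail-free theories.

For sufficiency, let $D'$ contain the facts of $D$. For each strict rule $\ell_1,\dots,\ell_n\to q$ of $D$, let it contain

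$$\mathsf{strict}\,\ell_1,\dots,\mathsf{strict}\,\ell_n\to q.$$

The literals of $D$ then have the same $\Delta$-values in $D+F$ and $D'+F$.

Apply Lemma 13 to the remaining equations of $D$, regarding the $\Delta$-values as given. These equations do not depend on $F$. Implement the network in $D'$, supplying its parameters by $\mathsf{strict}\,q$ and $\mathsf{not}\,\mathsf{strict}\,q$. At every tag in $T$, the atom $v_{q,t}$ now has the value that $t(q)$ has in $D+F$. For each literal $q$ in the language of $D$, add

$$\bigvee_{t\in T}(U_t\wedge v_{q,t})\Rightarrow q.$$

Let $x$ be the vector of $q$ in $D+F$. Since $x$ is a profile, this body has value $\bigvee_{t\le s}x(t)=x(s)$ at each $s\in T$. The bodies of the strict rules for $q$ have values at most $x(\Delta)\le x(s)$. By Lemma 14, $q$ has the vector $x$ in $D'+F$. The size and time bounds follow from Lemma 13.

For the variant stated after the theorem, use the rule $v_{q,d}\Rightarrow q$ instead. The intended vector of $q$ now has value $\Delta(q)$ at $\Delta$ and $d(q)$ throughout $T$, both computed in $D+F$. These vectors are compatible by Lemma 14(a), because $d({\sim}q)\le d^\circ({\sim}q)$ by Proposition 1. So Lemma 14(b) applies again. ∎
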